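# Labelset distilling without structural assumptions: a quasi-polynomial approximation and a planted-biclique barrier

Claude

*Autonomous unpublished manuscript*

**Abstract** Compressed labeling predicts a few signs of random projections of a label vector and decodes them with a dictionary of frequent labelsets. The dictionary comes from a heuristic factorization of the label matrix. We give a factorization algorithm with a guarantee on every input. For a nonnegative $n\times k$ matrix $P$, it competes with the best nonnegative factorization that has $d$ atoms and uses $t$ of them per row. It returns a nonnegative factorization with $O_\varepsilon(d)$ atoms and $O_\varepsilon(t)$ per row, whose entrywise $\ell_1$ error is larger by at most $\varepsilon\|P\|_1$. Its running time is $(2d/\varepsilon)^{O(\varepsilon^{-2}\log(2t/\varepsilon))}nk\log 2n$. The case $t=d$ is a bicriteria approximation for nonnegative matrix factorization in time quasi-polynomial in the rank. For $\{0,1\}$ factorizations of label matrices, the returned atoms are labelsets. Then $O_\varepsilon(t\log 2d)$ Gaussian signs recover label vectors to the same accuracy, given their cardinality and independent sign errors at a fixed known rate. Assuming the bipartite planted clique conjecture, superpolynomial time is necessary. On a family of noisy label matrices, no polynomial-time algorithm with $d^{2-\delta}$ real atoms and $t^{2-\delta}$ per row is asymptotically better than the zero matrix. Under the same conjecture, the quadratic loss of sparsity in the dictionary learning algorithm of Bhaskara and Tai is optimal among polynomial-time algorithms with $d\,t^{O(1)}$ atoms.

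**Keywords** Multi-label prediction · Label compression · Distilled labelsets · Nonnegative matrix factorization · Dictionary learning · Planted clique

## 1 Introduction

Labels tend to occur in groups, and a multi-label learner that knows the groups should need fewer classifiers. Compressed labeling (CL), due to Zhou et al. (2012), is built on this idea. It trains one binary classifier for each of a few Gaussian projection signs of the label vector. It decodes their outputs by testing for *distilled labelsets*. These are the rows of $D$ in a decomposition $L=UD$ of the label matrix into $\{0,1\}$ factors, which the labelset distilling method (LDM) computes by clustering, intersecting and subtracting label vectors.

Two numbers describe such a decomposition. We call $U\in\mathbb R^{n\times d}$, $D\in\mathbb R^{d\times k}$ a *$(d,t)$-factorization* if every row of $U$ has at most $t$ nonzero entries. The rows of $D$ are its *atoms*. The number $d$ is the size of the decoder, and $t$ governs the number of classifiers.

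Let $\|\cdot\|_1$ be the sum of the absolute values of the entries. We write $\mathrm{opt}^{+}_{d,t}(P)$ for the minimum of $\|P-UD\|_1$ over nonnegative $(d,t)$-factorizations, and $\mathrm{opt}^{01}_{d,t}(P)$ for the minimum over those with $\{0,1\}$ entries. Sets are identified with their indicator vectors.

### 1.1 Three problems

*The problem of distilling* LDM has no bound on $d$ or $t$ in terms of the best possible values. It is therefore unclear whether a short description of the labels can be found when one exists, especially when the labels are noisy.

*The problem of partial overlap* The recovery bound of CL concerns a labelset that is contained in the label vector or disjoint from it. A dictionary will also have labelsets that are partly contained in it, and the decoder must handle them.

*The problem of computational cost* If a good dictionary is expensive to find, one wants to know how much compression polynomial time must give up. The answer should cover arbitrary label codes as well as dictionaries.

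### 1.2 Previous works

The related results fall into four groups.

*Label compression* Hsu et al. (2009) reduce multi-label prediction to a number of regression problems that depends on the sparsity of the labels. Tai and Lin (2012) use a low-rank approximation of the label matrix. Wicker et al. (2012) use a heuristic Boolean factorization.

*Factorization of arbitrary matrices* Nonnegative matrix factorization (NMF) is NP-hard (Vavasis 2009). Exact NMF can be solved in time $(nk)^{O(d^2)}$ (Moitra 2016), but not in time $(nk)^{o(d)}$ under the exponential time hypothesis (Arora et al. 2012). The approximate algorithm of Arora et al. for general inputs is also exponential in $d$. So are the approximation algorithms for binary factorization of Ban et al. (2019), Kumar et al. (2019) and Velingker et al. (2023). These can keep the rank and achieve relative error, which we do not.

*Factorization under assumptions* Polynomial time is possible when every atom has an anchor, that is, a coordinate or a small set of coordinates that identifies it (Arora et al. 2012; Balcan et al. 2015).

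*Dictionary learning without a generative model* Hazan and Ma (2016) learn short codes by convex relaxation, without producing a dictionary. The closest result to ours is that of Bhaskara and Tai (2019). For fixed accuracy and bounded coefficients, they find in polynomial time a real $(O(dt^2),O(t^2))$-factorization whose squared error nearly matches that of a given $(d,t)$-factorization. Their atoms may have negative entries. They ask whether the approximation responsible for these losses can be improved.

### 1.3 The proposed method

Our algorithm finds one atom at a time. It guesses $O_\varepsilon(\log 2t)$ rows that use a common atom and lets them vote on every column. A wrong vote can only promote a label present in one of the guessed rows, so the required number of rows depends only on $t$ and $\varepsilon$. Each atom is added with a small weight after the current approximation has been shrunk slightly. This allows early mistakes to fade.

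For fixed accuracy, the results compare as follows.

| Result | Atoms | Atoms per row | Time |
|---|---|---|---|
| Bhaskara and Tai: real atoms, squared error | $O(dt^2)$ | $O(t^2)$ | polynomial |
| Theorem 1: nonnegative atoms, $\ell_1$ error | $O(d)$ | $O(t)$ | $(2d)^{O(\log 2t)}nk\log 2n$ |
| Theorem 3 (conditional): real atoms, either error | $\le d^{2-\delta}$ | $\le t^{2-\delta}$ | not polynomial |

To our knowledge, Theorem 1 is the first guarantee of this kind, for arbitrary nonnegative or binary matrices, whose running time is subexponential in the rank. It is polynomial when $t$ and $\varepsilon$ are fixed.

Several tools are borrowed. Guessing a small sample and responding optimally to it goes back to Arora et al. (1999) and Lipton et al. (2003), and Mishra et al. (2003) used sampling to find approximate bicliques. The outer loop follows Frank and Wolfe (1956) and Li and Barron (1999). The decoder is the exponentiated gradient method (Kivinen and Warmuth 1997), applied to the linear estimator used by Plan and Vershynin (2013). The lower bound adapts the hybrid argument of cryptography: it hides one unknown biclique among many that the reduction plants itself.

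Section 2 presents the distilling algorithm, Section 3 the recovery algorithm, and Section 4 the lower bound. Section 5 discusses consequences and restrictions, and Section 6 concludes.

## 2 Distilling via sampled rows

This section proves the following theorem. Running time counts arithmetic operations on real numbers, including square roots.

**Theorem 1** (Distilling) *Let $1\le t\le d$ and $0<\varepsilon\le1$. There is a randomized algorithm that, given a nonnegative $n\times k$ matrix $P$, runs in time*
$$(2d/\varepsilon)^{O(\varepsilon^{-2}\log(2t/\varepsilon))}\,nk\log 2n$$
*and returns a nonnegative $(d',t')$-factorization $(U',D')$ with*
$$d'=O\big(d\,\varepsilon^{-3}\log(2/\varepsilon)\big),\qquad t'=O\big(t\,\varepsilon^{-5}\log(2/\varepsilon)\big).$$
*With probability at least $0.99$,*
$$\|P-U'D'\|_1\le \mathrm{opt}^{+}_{d,t}(P)+\varepsilon\|P\|_1 .$$
*If $P$ is a $\{0,1\}$ matrix, a variant returns a $\{0,1\}$ matrix $D'$ and a nonnegative $U'$ that satisfy the same bounds with $\mathrm{opt}^{01}_{d,t}$ in place of $\mathrm{opt}^{+}_{d,t}$.*

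Lemma 1 shows that some optimal atom makes progress from any current approximation. Lemma 2 shows that a few sampled rows give an atom that is almost as good. Section 2.3 combines them.

### 2.1 A smoothed error

Remove zero rows and columns, and divide $P$ by $S=\|P\|_1$. Let $p_x$ and $q_i$ be the row and column sums, so that $\sum_xp_x=\sum_iq_i=1$. For a nonnegative vector $u$, put $p(u)=\sum_{x:u_x>0}p_x$.

Let $P^*=\sum_{j=1}^dR_j$, with $R_j=u_jv_j^\top$, be an optimal factorization of the relevant kind, scaled in the same way. Its error satisfies $\mathrm{opt}\le1$. The sum of row $x$ of $P^*$ is at most $2p_x$, since otherwise replacing that row by zero would lower the error. Likewise, the sum of column $i$ is at most $2q_i$. In particular,
$$\|P^*\|_1\le2,\qquad\text{and by sparsity}\qquad \sum_jp(u_j)\le t. \tag{1}$$

Set
$$\theta=\varepsilon/28,\qquad \eta=\theta^3,\qquad \gamma=\eta/d,\qquad \lambda=\theta\eta/t .$$
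For an entry $e=(x,i)$ and a nonnegative matrix $Q$, define
$$\varphi_e(z)=\sqrt{(z-P_e)^2+\theta^2P_e^2},\qquad \Phi(Q)=\sum_e\varphi_e(Q_e).$$
Each $\varphi_e$ is convex and 1-Lipschitz on $[0,\infty)$. If $P_e>0$ then $\varphi_e''\le1/(\theta P_e)$, and if $P_e=0$ then $\varphi_e(z)=z$. Also,
$$\|P-Q\|_1\le\Phi(Q)\le\|P-Q\|_1+\theta. \tag{2}$$

**Lemma 1** *Let $Q\ge0$ and $Z=Q/(1+\gamma)$. Then*
$$\frac1d\sum_{j=1}^d\Phi(Z+\eta R_j)\le\frac{\Phi(Q)}{1+\gamma}+\gamma(\mathrm{opt}+8\theta).$$

*Proof* Fix an entry and write $\varphi=\varphi_e$, $z=Z_e$, $a=P_e$ and $b=P^*_e$. We claim that
$$\varphi(z+\eta b)-\varphi(z)\le\eta\big[z\varphi'(z)+\varphi(b)-\varphi(z)+3\theta b\big]. \tag{3}$$
If $a>\theta b$, the left side is at most
$$\eta b\varphi'(z)+\frac{\eta^2b^2}{2\theta a}\le\eta b\varphi'(z)+\frac{\eta\theta b}{2}.$$
Convexity gives $(b-z)\varphi'(z)\le\varphi(b)-\varphi(z)$, and (3) follows.

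If $a\le\theta b$, the left side is at most $\eta b\le\eta(\varphi(b)+a)$. Convexity gives $\varphi(z)-z\varphi'(z)\le\varphi(0)\le2a$, and (3) follows again.

A convex function on $[0,\infty)$ that vanishes at $0$ is superadditive. Applying this to $h\mapsto\varphi_e(Z_e+h)-\varphi_e(Z_e)$ gives
$$\sum_j\big[\Phi(Z+\eta R_j)-\Phi(Z)\big]\le\Phi(Z+\eta P^*)-\Phi(Z).$$
Divide by $d$ and use (1)–(3). Convexity also gives $\Phi(Z)+\gamma\sum_eZ_e\varphi_e'(Z_e)\le\Phi(Q)$. Therefore
$$\frac1d\sum_j\Phi(Z+\eta R_j)\le\Phi(Q)-\gamma\Phi(Z)+\gamma(\mathrm{opt}+7\theta).$$
Finally,
$$\Phi(Q)\le\Phi(Z)+\gamma\|Z\|_1\le(1+\gamma)\Phi(Z)+\gamma,$$
so $\Phi(Z)\ge\Phi(Q)/(1+\gamma)-\theta$. Substituting this proves the lemma. □

### 2.2 Finding one atom

Fix $Z\ge0$. Put $c_{xi}(h)=\varphi_{xi}(Z_{xi}+h)-\varphi_{xi}(Z_{xi})$ and
$$\mathrm{cost}(u,v)=\sum_{x,i}c_{xi}(u_xv_i)+\lambda p(u)=\Phi(Z+uv^\top)-\Phi(Z)+\lambda p(u).$$
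Let $G=\lceil3d/\theta^2\rceil$. Let $r$ be the least integer with $\theta r\ge2$ and $re^{-r\theta^2/8}\le\lambda$. Then $r=O(\theta^{-2}\log(t/\theta))$.

A *grid* consists of sets $\mathcal U_x\subset[0,Gp_x]$ and $\mathcal V_i\subset[0,\infty)$, each containing $0$ and having at most $G$ elements. A pair $(u,v)$ is *on the grid* if $u_x\in\mathcal U_x$ and $v_i\in\mathcal V_i$ for all $x$ and $i$.

A *step* of column $i$ is a pair $w<w'$ of consecutive elements of $\mathcal V_i$. Its length is $\Delta=w'-w$, and its *slope* at row $x$ and value $a>0$ is
$$\sigma(x,a)=\frac{c_{xi}(aw')-c_{xi}(aw)}{a\Delta}\in[-1,1].$$

> **Algorithm 1: One trial**
>
> **Input:** $P$, $Z$ and a grid. **Output:** a pair $(\hat u,\hat v)$.
>
> 1. Draw rows $x_1,\dots,x_r$ independently from $(p_x)$. Draw each $a_l$ uniformly from $\mathcal U_{x_l}$. If some $a_l=0$, return $(0,0)$.
> 2. In each column, *take* every step with $\frac1r\sum_l\sigma(x_l,a_l)\le-\theta$. Let $\hat v_i$ be the total length taken in column $i$.
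> 3. For each row $x$, choose $\hat u_x\in\mathcal U_x$ to minimize that row's contribution to $\mathrm{cost}(\hat u,\hat v)$.

By convexity, the steps taken in a column form an initial segment. Hence the output is on the grid.

**Lemma 2** *Let $(u,v)$ be on the grid, with $1/2\le\|u\|_1\le1$. With probability at least $\frac12(2G^2)^{-r}$,*
$$\mathrm{cost}(\hat u,\hat v)\le\mathrm{cost}(u,v)+4\theta\|uv^\top\|_1+4\lambda p(u). \tag{4}$$

*Proof* Consider an ideal trial, which draws $x_l$ from $u/\|u\|_1$ and sets $a_l=u_{x_l}$. We have
$$\frac{p_x}{G}\ge\frac{u_x}{G^2}\ge\frac1{2G^2}\cdot\frac{u_x}{\|u\|_1}.$$
So every outcome of the ideal trial is at least $(2G^2)^{-r}$ times as likely in the real trial. It suffices to prove (4) with probability $1/2$ for the ideal trial.

For a given step, let $\sigma_1,\dots,\sigma_r$ be the sampled slopes and $\bar\sigma$ their common expectation. For $w\in\mathcal V_i$, the sum $\sum_xc_{xi}(u_xw)$ equals $\|u\|_1$ times the sum of $\Delta\bar\sigma$ over the steps below $w$. Therefore
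$$\mathrm{cost}(u,\hat v)-\mathrm{cost}(u,v)\le\|u\|_1\sum_i(X_i+Y_i),$$
where
$$X_i=\sum_{\text{steps below }v_i}\Delta\,(-\bar\sigma)_+\mathbf 1\{\text{not taken}\},\qquad Y_i=\sum_{\text{steps of column }i}\Delta\,(\bar\sigma)_+\mathbf 1\{\text{taken}\}.$$

By Hoeffding's inequality, a step with $\bar\sigma<-2\theta$ is missed with probability at most $e^{-r\theta^2/2}\le\theta$. Every other step contributes at most $2\theta\Delta$ to $X_i$. Thus $\mathbb EX_i\le2\theta v_i$.

Now suppose that a step with $\bar\sigma>0$ is taken. Then some $\sigma_l$ is negative, and the other $r-1$ slopes sum to at most $1-\theta r\le-\theta r/2$. By independence and Hoeffding's inequality,
$$\Pr(\text{taken})\le r\Pr(\sigma_1<0)\,e^{-r\theta^2/8}\le\lambda\Pr(\sigma_1<0).$$
A negative slope at row $x$ means that $Z_{xi}+u_xw'$ is closer to $P_{xi}$ than $Z_{xi}+u_xw$ is. This forces $u_xw'<2P_{xi}$. The steps with negative slope at row $x$ thus have total length at most $2P_{xi}/u_x$. Averaging over $x$ gives
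$$\mathbb EY_i\le\frac{2\lambda}{\|u\|_1}\sum_{x:u_x>0}P_{xi}.$$

The nonnegative variable $\|u\|_1\sum_i(X_i+Y_i)$ therefore has mean at most $2\theta\|uv^\top\|_1+2\lambda p(u)$. Apply Markov's inequality, and note that $\mathrm{cost}(\hat u,\hat v)\le\mathrm{cost}(u,\hat v)$. □

### 2.3 The distilling algorithm

The two variants differ only in their grids.

- *Nonnegative variant.* There is one grid. The set $\mathcal U_x$ consists of the multiples of $\theta p_x$ in $[0,2dp_x/\theta]$. The set $\mathcal V_i$ consists of the multiples of $\theta\gamma q_i$ in $[0,2\eta q_i]$.
- *Binary variant.* There is one grid for each power of two $h$ with $1\le h<2n$. It has $\mathcal U_x=\{0,1/h\}\cap[0,Gp_x]$ and $\mathcal V_i=\{0,\eta h/S\}$.

> **Algorithm 2: Distilling**
>
> **Input:** $P,d,t,\varepsilon$. **Output:** $(U',D')$.
>
> 1. Set $Q_0=0$, $T=\lceil2\gamma^{-1}\ln(2/\theta)\rceil$ and $t'=\lceil(2+2\gamma T)/(\lambda\theta)\rceil$.
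> 2. For $l=1,\dots,T$, set $Z=Q_{l-1}/(1+\gamma)$ and run $\lceil2(2G^2)^r\ln(100T)\rceil$ trials on each grid. Let $(\hat u_l,\hat v_l)$ have the least cost among their outputs and $(0,0)$. Set $Q_l=Z+\hat u_l\hat v_l^\top$.
> 3. In $Q_T=\sum_l(1+\gamma)^{l-T}\hat u_l\hat v_l^\top$, replace by zero every row that uses more than $t'$ atoms. Undo the normalization and return the factors.

*Proof of Theorem 1* Fix an iteration and an index $j$, and let $M_j=\eta\|R_j\|_1$. We show that, with probability at least $1-1/(100T)$,
$$\Phi(Q_l)+\lambda p(\hat u_l)\le\Phi(Z+\eta R_j)+5\theta M_j+5\lambda p(u_j)+\theta\gamma. \tag{5}$$

If $M_j<\theta\gamma$, the pair $(0,0)$ already achieves this. Otherwise write $\eta R_j=uv^\top$ with $\|u\|_1=1$. The bounds on the row and column sums of $P^*$ give
$$u_x\le2\eta p_x/M_j\le2dp_x/\theta,\qquad v_i\le2\eta q_i.$$

In the nonnegative variant, round $u$ and $v$ down to the grid. This leaves $\|u\|_1\ge1-\theta$ and does not increase $p(u)$. It changes $uv^\top$ by at most $\theta M_j+\theta\gamma$ in $\ell_1$.

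In the binary variant, $R_j=\mathbf 1_A\mathbf 1_b^\top/S$ for a set of rows $A$ and a labelset $b$. Choose $h$ with $|A|\le h<2|A|$. The pair $(\mathbf 1_A/h,\ \eta h\mathbf 1_b/S)$ is on that grid, has product $\eta R_j$, and meets the norm condition of Lemma 2.

In both variants, Lemma 2 and the number of trials give (5).

Use (5) for the index $j$ that minimizes its right side, and bound the minimum by the average over $j$. By (1), the last three terms average to at most $16\theta\gamma$. By Lemma 1, with probability at least $0.99$, every iteration satisfies
$$\Phi(Q_l)+\lambda p(\hat u_l)\le\frac{\Phi(Q_{l-1})}{1+\gamma}+\gamma(\mathrm{opt}+24\theta). \tag{6}$$
Since $\Phi(0)\le2$ and $\mathrm{opt}+24\theta\le2$, iterating (6) gives
$$\Phi(Q_T)\le\theta+(1+\gamma)(\mathrm{opt}+24\theta)\le\mathrm{opt}+27\theta.$$

Summing (6) gives $\lambda\sum_lp(\hat u_l)\le2+2\gamma T$. By Markov's inequality, the rows removed in step 3 have $\sum p_x\le\theta$. Removing them adds at most $\theta$ to the error, which is then at most $\mathrm{opt}+\varepsilon$.

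The values $d'=T$ and $t'$ are as stated. A trial takes $O(Grnk)$ operations, which gives the running time. In the binary variant each $\hat v_l$ is a multiple of a $\{0,1\}$ vector, and the multiplier can be moved into $U'$. □

The coefficients of the binary variant can also be rounded, so that every row is represented by a union of at most $t'$ labelsets. Fix $a\ge1$, and let row $x$ use atom $j$ independently with probability $1-e^{-aU'_{xj}}$. Write $Q=U'D'$. A zero of the input $L$ is covered with probability at most $aQ_e$. A one is missed with probability $e^{-aQ_e}\le e^{-a}+(1-Q_e)_+$. The expected Hamming error is therefore at most $a\|L-Q\|_1+e^{-a}\|L\|_1$.

## 3 Recovery algorithm on distilled labelsets

This section converts the sparsity of a factorization into a number of signs. The labelsets may overlap the label vector, and each other, in any way.

### 3.1 Multiplicative tests

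Let $y\in\{0,1\}^k$ have known cardinality $s\ge1$. The decoder receives $z_l=\xi_l\,\mathrm{sign}\langle a_l,y\rangle$ for $l=1,\dots,m$. The $a_l$ are known, independent standard Gaussian vectors. The $\xi_l$ are independent signs, each equal to $-1$ with known probability $\nu<1/2$. Put
$$\kappa=\frac{\sqrt{\pi/2}}{1-2\nu},\qquad V=4\kappa\sqrt{2t/\varepsilon},\qquad \zeta=\frac1V\sqrt{\frac{\ln(d+1)}m}.$$

Discard the labelsets $b_j$ with $|b_j|<\varepsilon s/(2t)$. For a probability vector $w$ on the remaining indices and one extra index $0$, define
$$Q(w)=\sum_{j\ne0}\frac{2s\,w_j}{|b_j|}\mathbf 1_{b_j}.$$

> **Algorithm 3: Recovery**
>
> **Input:** the signs, the vectors $a_l$, the labelsets and $s$. **Output:** $\hat y$.
>
> 1. Let $w^1$ be uniform.
> 2. For $l=1,\dots,m$, let $O=\{i:Q(w^l)_i<1\}$. Set $\hat g^l_0=0$ and $\hat g^l_j=2-4\kappa\sqrt s\,z_l\langle a_l,\mathbf 1_{b_j\cap O}\rangle/|b_j|$. Let $w^{l+1}_j\propto w^l_j\exp(-\zeta\hat g^l_j)$.
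> 3. Let $\bar w$ be the average of $w^1,\dots,w^m$. Draw $\tau$ uniformly from $[0,1]$ and return $\hat y=\{i:Q(\bar w)_i>\tau\}$.

### 3.2 Recovery bound

For a dictionary $D$, let $\mathrm{err}_t(D;y)$ be the minimum of $\|y-uD\|_1$ over nonnegative $u$ with at most $t$ nonzero entries.

**Theorem 2** (Recovery from signs) *There is an absolute constant $C_0$ such that the following holds in the model above. For every $D\in\{0,1\}^{d\times k}$, every $y$, every $0<\varepsilon\le1$ and every*
$$m\ge\frac{C_0\,t\ln(d+1)}{(1-2\nu)^2\varepsilon^3},$$
*Algorithm 3 satisfies $\mathbb E\|\hat y-y\|_1\le\mathrm{err}_t(D;y)+\varepsilon s$. It takes $O(mdk)$ operations.*

*Proof* Let $f(w)=\|y-Q(w)\|_1/s$, and let $u$ attain $\mathrm{err}_t(D;y)$. Lowering a coefficient $u_j>1$ to $1$ does not increase the error, so assume that all $u_j\le1$. The discarded labelsets then contribute at most $\varepsilon s/2$ to $uD$. If the remainder has $\ell_1$ norm above $2s$, the zero vector is closer to $y$. Hence some $w^*$ satisfies
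$$f(w^*)\le\mathrm{err}_t(D;y)/s+\varepsilon/2.$$

The function $f$ is convex. At $w^l$ it has the subgradient $g^l$ given by $g^l_0=0$ and
$$g^l_j=2-4|y\cap b_j\cap O|/|b_j|.$$
Rotation invariance gives $\mathbb E[z_la_l]=y/(\kappa\sqrt s)$. So $\hat g^l$ has mean $g^l$ given the earlier rounds. Moreover, $|\hat g^l_j|\le V(1+|N|)$ for a standard normal variable $N$, and $\zeta V\le1$. The inequality $e^x\le1+x+x^2e^{|x|}$ now gives, for an absolute constant $C_1$,
$$\mathbb E\big[e^{-\zeta\hat g^l_j}\mid\text{earlier rounds}\big]\le1-\zeta g^l_j+C_1\zeta^2V^2.$$

Let $W=\sum_j\exp(-\zeta\sum_l\hat g^l_j)$. Jensen's inequality, applied in each round, yields
$$\mathbb E\ln W\le\ln(d+1)-\zeta\sum_l\mathbb E\langle w^l,g^l\rangle+C_1m\zeta^2V^2.$$
On the other hand, $\ln W\ge-\zeta\sum_l\langle w^*,\hat g^l\rangle$. By convexity,
$$\mathbb Ef(\bar w)-f(w^*)\le\frac1m\sum_l\mathbb E\langle w^l-w^*,g^l\rangle\le(1+C_1)V\sqrt{\frac{\ln(d+1)}m}\le\frac\varepsilon2.$$
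Averaged over $\tau$, the Hamming error is $\|y-\min(1,Q(\bar w))\|_1\le sf(\bar w)$. □

**Corollary 1** (Distilling followed by recovery) *Let $y$ have any distribution on label vectors with at most $s$ labels, and put*
$$\mathrm{OPT}=\min_{D\in\{0,1\}^{d\times k}}\ \mathbb E\min_{u\in\{0,1\}^d,\ \|u\|_1\le t}\|y-uD\|_1 .$$
*Run the binary variant of Algorithm 2 on $O_\varepsilon(dk)$ independent label vectors. With probability at least $0.9$, the resulting dictionary has the following property. Given the cardinality of a new label vector and $O_\varepsilon(t\log(2d)/(1-2\nu)^2)$ signs as in Section 3.1, Algorithm 3 recovers it with expected Hamming error at most $\mathrm{OPT}+4\varepsilon s$.*

*Proof* All losses lie in $[0,s]$. Take $O(d'k/\varepsilon^2)$ examples. By Hoeffding's inequality and a union bound, with probability $0.99$ the empirical mean of $\mathrm{err}_{t'}(D';y)$ is within $\varepsilon s$ of its expectation for all $2^{d'k}$ dictionaries $D'$. We may require the same of the loss that defines $\mathrm{OPT}$, at its minimizer.

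Theorem 1 then gives empirical error at most $\mathrm{OPT}+2\varepsilon s$. Hence $\mathbb E\,\mathrm{err}_{t'}(D';y)\le\mathrm{OPT}+3\varepsilon s$. Apply Theorem 2 with $d'$ and $t'$. □

## 4 A quadratic barrier for polynomial time

This section shows, conditionally, that polynomial time cannot match Theorem 1, even with far more atoms and with coefficients of both signs.

### 4.1 The hypothesis and the hard label matrices

An *$(\alpha,\beta)$-rectangle* is a random matrix $\mathbf 1_A\mathbf 1_b^\top$. Each row lies in $A$ with probability $\alpha$ and each column lies in $b$ with probability $\beta$, all independently. We write $\vee$ for the entrywise OR.

**Hypothesis PB($p$)** *Fix $\chi>0$. Consider any sequence of polynomially related sizes $N,K\to\infty$, with $\alpha\le N^{-1/2-\chi}$ and $\beta\le K^{-1/2-\chi}$. Let $B$ be an $N\times K$ matrix of independent Bernoulli($p$) entries, and let $R$ be an independent $(\alpha,\beta)$-rectangle. No randomized polynomial-time algorithm distinguishes $B$ from $B\vee R$ with error tending to zero.*

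PB($1/2$) follows from the bipartite planted clique conjecture as formulated by Brennan and Bresler (2020). They fix the side lengths of the biclique, but a test with vanishing error for random side lengths has vanishing error for some typical fixed ones. We also consider constants $0<p\le1/16$, which give instances with less noise.

Fix $0<\delta\le1/2$ and an integer $C\ge8/\delta$. Choose two further constants according to $p$:

- If $p=1/2$, let $\bar\mu=\ln(3/2)$ and $\omega=3/4$.
- If $p\le1/16$, let $\bar\mu=\sqrt p$ and $\omega=1$.

For $k\to\infty$, set
$$n=k^C,\quad\alpha=n^{-1/2-\delta/8},\quad\beta=k^{-1/2-\delta/8},\quad d=\Big\lfloor\frac{\bar\mu}{\alpha\beta}\Big\rfloor,\quad t=\Big\lceil\frac2\beta\Big\rceil.$$
Then $d=\Theta(t^{C+1})$ and $k\le t^2$. Also,
$$d^{2-\delta}\le n^{1-\delta/8},\qquad t^{2-\delta}=O(k^{1-\delta/4}). \tag{7}$$

Let $B$ be an $n\times k$ matrix of independent Bernoulli($p$) entries, and let $R_1,\dots,R_d$ be independent $(\alpha,\beta)$-rectangles. The label matrix $L$ is obtained from $B\vee R_1\vee\dots\vee R_d$ by keeping each $1$ independently with probability $\omega$.

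Given the column sets of the rectangles, the rows of $L$ are independent samples from one label distribution. Write $\mu=\sum_jR_j$ and $\rho=\mathbb EL_e$.

**Theorem 3** (Quadratic barrier) *Let $c_{1/2}=2\ln(3/2)<0.82$, and let $c_p=3\sqrt p$ for $p\le1/16$. Then*

1. *$\mathbb E\,\mathrm{opt}^{01}_{d,t}(L)\le(c_p+o(1))\,\mathbb E\|L\|_1$.*

*If PB($p$) holds, then also:*

2. *Every randomized polynomial-time algorithm that returns a real factorization $(U',D')$, with at most $d^{2-\delta}$ atoms and at most $t^{2-\delta}$ per row, satisfies*
$$\mathbb E\|L-U'D'\|_1\ge(1-o(1))\,\mathbb E\|L\|_1,\qquad\mathbb E\|L-U'D'\|_F^2\ge(\rho(1-\rho)-o(1))\,nk.$$
3. *Consider any label code of at most $t^{2-\delta}$ bits that is learned from at most $d^{2-\delta}$ label vectors. If learning, encoding and decoding take polynomial time, the expected Hamming error on a new label vector is at least $(1-o(1))\rho k$.*

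The errors $\mathbb E\|L\|_1$ and $\rho k$ are those of predicting no labels at all.

### 4.2 Short descriptions reveal a hidden rectangle

**Lemma 3** *Assume PB($p$). Suppose that a randomized polynomial-time algorithm maps $L$ to a matrix $F\in\{0,1\}^{n\times k}$. Suppose also that, uniformly over the outcomes of its coins, it has at most $\exp(o(nk))$ possible outputs for each outcome. Then*
$$\frac1{nk}\,\mathbb E\sum_eF_e(L_e-\rho)\le o(1).$$

*Proof* Suppose that the left side is at least a constant $c>0$ for infinitely many $k$, and restrict to those $k$. Let $e$ be a uniformly random entry, independent of everything else. We construct a test that contradicts PB($p$).

*Step 1: The output cannot follow the noise.* Let $\xi_{e'}$ be independent centered variables, each confined to an interval of length one. For a fixed family $\mathcal F$ of $\{0,1\}$ matrices, Hoeffding's lemma gives
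$$\mathbb E\max_{F\in\mathcal F}\Big|\sum_{e'}F_{e'}\xi_{e'}\Big|\le\sqrt{nk\ln(2|\mathcal F|)/2}.$$
Condition on the coins and the rectangles, and let $\mathcal F$ be the set of possible outputs. The bound is then $o(nk)$. We apply it twice.

First take $\xi_{e'}=L_{e'}-\omega\big(1-(1-p)\mathbf 1\{\mu_{e'}=0\}\big)$. This gives
$$c-o(1)\le\omega(1-p)\Pr(\mu_e=0)\,\big(\mathbb EF_e-\mathbb E[F_e\mid\mu_e=0]\big). \tag{8}$$
Next take $\xi_{e'}=\mathbf 1\{\mu_{e'}=0\}(B_{e'}-p)$. Since $p\Pr(\mu_e=0)$ is bounded away from zero,
$$\mathbb E[F_e\mid\mu_e=0,\,B_e=1]=\mathbb E[F_e\mid\mu_e=0]+o(1). \tag{9}$$

*Step 2: One more rectangle changes the output.* Define
$$f(h)=\mathbb E[F_e\mid\mu_e=h,\,B_e=1].$$
For $h\ge1$ the condition on $B_e$ has no effect, because $L$ does not then depend on $B_e$. So (8) and (9) imply $\mathbb Ef(\mu_e)-f(0)\ge c-o(1)$.

Let $H=\lceil2/c\rceil$. As $\mathbb E\mu_e\le1$, we have $\Pr(\mu_e>H)\le c/2$. Thus, for large $k$, some $h'\le H$ has $f(h')-f(0)\ge c/3$. Consequently some $h<H$ satisfies
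$$f(h+1)-f(h)\ge c':=c/(3H). \tag{10}$$

*Step 3: A probe for one entry.* Given an $n\times k$ matrix, an entry $e$ and an integer $h$, a *probe* does the following.

1. Set entry $e$ to $1$.
2. Take the OR with $h$ new rectangles conditioned to contain $e$, and with $d-1-h$ new rectangles conditioned not to contain it.
3. Keep each $1$ with probability $\omega$, run the algorithm, and report its output at $e$.

Suppose that the input is $B\vee R$ and that $e$ is uniform. The $d$ rectangles in the definition of $L$ are exchangeable. So the probe has mean $f(h+1)$ given $R_e=1$, and mean $f(h)$ given $R_e=0$.

*Step 4: Amplification.* Let $\ell=\lceil\ln^2n\rceil$, $N=\ell(n-1)+1$ and $K=\ell(k-1)+1$. The values $N,K,\alpha,\beta$ meet the conditions of PB($p$) with $\chi=\delta/16$.

Take the $N\times K$ matrix to be tested, and fix an entry $(x,i)$. Split the other rows into $\ell$ groups of size $n-1$, and the other columns into $\ell$ groups of size $k-1$. For each $l\le\ell$, form an $n\times k$ submatrix from the $l$th groups, inserting row $x$ and column $i$ at uniformly random positions. Probe each submatrix at their crossing, and let $\hat f_h(x,i)$ be the average of the $\ell$ reports. Do this for all $(x,i)$ and all $h<H$.

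The $\ell$ submatrices share only the entry $(x,i)$, which the probe overwrites. If nothing is planted, the reports are therefore independent. For each $h$, they have the same mean at every $(x,i)$.

If a rectangle is planted, give $(x,i)$ one of four types, according to whether $x$ lies in its row set and whether $i$ lies in its column set. Given the type, the reports are independent, and their mean depends only on the type and on $h$. Inside the rectangle this mean is $f(h+1)$. The number $f(h)$ is a convex combination of the other three means, so one of them is at most $f(h)$. All four types occur with probability $1-o(1)$.

In both cases, Hoeffding's inequality and a union bound put every average within $c'/8$ of its mean, with probability $1-o(1)$. Declare that a rectangle is present if, for some $h$, two values of $\hat f_h$ differ by more than $c'/2$. By (10), this polynomial-time test has error $o(1)$. □

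### 4.3 Proof of Theorem 3

For part 1, each row lies in a binomial number of rectangles, with mean at most $t/2$. By Chernoff's bound, with probability $1-o(1)$ no row lies in more than $t$ of them. In that case $\mu$ is the product of a $\{0,1\}$-valued $(d,t)$-factorization. Each $\mu_e$ converges to a Poisson variable of mean $\bar\mu$, together with its moments.

If $p=1/2$, then $\Pr(\mu_e=0)\to2/3$. The entry $L_e$ equals $1$ with probability $3/8$ when $\mu_e=0$, and with probability $3/4$ otherwise. Hence $\rho\to1/2$ and
$$\mathbb E|L_e-\mu_e|\to\tfrac14+\big(\bar\mu-\tfrac14\big)=\ln(3/2).$$

If $p\le1/16$, the limit of $\rho$ lies in $[\sqrt p/2,\,5/16]$. The limit of $\mathbb E|L_e-\mu_e|$ is at most $p+\bar\mu^2/2=3p/2$. Part 1 follows in both cases.

For part 2, let $X$ be $U'D'$ clipped entrywise to $[0,1]$. Clipping increases neither error. Draw $\tau$ uniformly from $[0,1]$, as part of the coins, and put $F_e=\mathbf 1\{(U'D')_e>\tau\}$. Then $\mathbb E_\tau F=X$.

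We use the bound of Warren (1968): $M$ real polynomials of degree at most two in $J\le M$ variables have at most $(C_2M/J)^J$ sign patterns, where $C_2$ is absolute. There are at most $(d^{2-\delta}+1)^{nt^{2-\delta}}$ supports for $U'$. For each support, the entries of $U'D'$ are quadratic in at most $nt^{2-\delta}+d^{2-\delta}k$ variables. By (7), $F$ takes $\exp(o(nk))$ values for each $\tau$.

Lemma 3 now gives $\mathbb E[X_e(L_e-\rho)]\le o(1)$ for a uniformly random entry $e$. Since $\rho\le1/2+o(1)$,
$$\mathbb E|L_e-X_e|=\rho+(1-2\rho)\,\mathbb EX_e-2\,\mathbb E[X_e(L_e-\rho)]\ge\rho-o(1). \tag{11}$$
Similarly,
$$\mathbb E(L_e-X_e)^2\ge\rho(1-\rho)-2\,\mathbb E[X_e(L_e-\rho)]\ge\rho(1-\rho)-o(1).$$

For part 3, train the code on the first $n_0\le d^{2-\delta}$ rows of $L$. Let $F$ be zero on those rows, and let it be the decoded codeword on every other row. Given the coins, $F$ is determined by $n_0k+nt^{2-\delta}=o(nk)$ bits. So (11) holds with $X=F$. The training rows account for only $o(nk)$ of the error, and all the other rows have the same expected error. □

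The reduction calls the algorithm only polynomially many times. If PB($p$) holds against time $N^{o(\log N)}$, then Theorem 3 holds against time $d^{o(\log t)}$. Under this stronger hypothesis, the exponent in Theorem 1 has the optimal order on these instances, for fixed small $\varepsilon$.

## 5 Discussion

### 5.1 Contributions to multi-label learning

Corollary 1 justifies the use of distilled labelsets in CL. For fixed accuracy, the number of signs is governed by the number of labelsets in a label vector, however many labels they contain. The labelsets can be learned without a model of how they co-occur.

Theorem 3 gives the price. On its instances, $O(dt^2)$ training vectors and quasi-polynomial time yield a nontrivial code of $O(t\log d)$ signs. Under PB($p$), the same data and polynomial time yield no nontrivial code of $t^{2-\delta}$ bits, whatever the encoder.

### 5.2 Relationship with dictionary learning

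Bhaskara and Tai (2019) compare with $(d,t)$-factorizations of a matrix $P$ that have unit-norm atoms and satisfy $\|U_x\|_2^2\le\Lambda\|P_x\|_2^2$ for every row $x$. Their squared error exceeds the best such error by at most $\varepsilon\|P\|_F^2$. They use $O(dt^2\Lambda^3/\varepsilon^5)$ atoms and $O(t^2\Lambda^2/\varepsilon^4)$ atoms per row.

**Corollary 2** (The quadratic loss is optimal) *Assume PB($1/2$), and fix $\delta>0$ and $c>0$. For $\Lambda=1$ and $\varepsilon=0.01$, no polynomial-time algorithm meets this error guarantee with $O(dt^c)$ atoms and $O(t^{2-\delta})$ atoms per row.*

*Proof* Use the instance of Section 4.1 with $p=1/2$ and a smaller value of $\delta$. Take $C$ large enough that part 2 of Theorem 3 covers the output.

The matrix with entries $\frac12+\frac14(\mu_e-\bar\mu)$ is a combination of the $d$ labelsets and the all-ones atom. With probability $1-o(1)$, every row uses at most $t+1$ of these atoms, every labelset has at most $1.1\beta k$ labels, and every row of $L$ has at least $k/3$ ones. The last statement holds because each entry is $1$ with conditional probability at least $3/8$. After the atoms are normalized, the squared norm of each coefficient vector is at most $0.16k+0.14k<k/3$. So $\Lambda=1$ is valid.

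We have $\mathrm{Cov}(L_e,\mu_e)\to\bar\mu/4$ and $\mathrm{Var}\,\mu_e\to\bar\mu$. The mean squared error per entry of this factorization therefore tends to $1/4-\bar\mu/16<0.225$.

Run the supposed algorithm, repeating it if it is randomized. Keep the best of its outputs and the zero matrix. The expected squared error is at most $(0.235+o(1))nk$, which contradicts Theorem 3. □

### 5.3 Restrictions

Theorem 1 has additive $\ell_1$ error and enlarges the rank by a factor that depends on $\varepsilon$. It compares with ordinary matrix products, as in LDM. It does not compete with Boolean products whose labelsets overlap heavily within a row. Its constants are far from practical, and we report no experiments.

Theorem 2 assumes independent sign errors. It does not address how well the signs can be predicted from the features.

Theorem 3 is conditional and uses noisy instances. It says nothing about dictionaries or training sets of size $d^2$ or more. It also relies on the sparsity constraint, so it leaves open whether rank $O_\varepsilon(d)$ alone can be reached in polynomial time.

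## 6 Conclusion

Every nonnegative matrix can be factorized in quasi-polynomial time to within an additive $\varepsilon\|P\|_1$ of the best sparse nonnegative factorization. The size and the sparsity grow by factors that depend only on $\varepsilon$. For label matrices, this gives distilled labelsets that support recovery from $O_\varepsilon(t\log 2d)$ projection signs in the model of Section 3. Under the bipartite planted clique conjecture, polynomial-time algorithms with at most $d^{2-\delta}$ atoms must lose almost a factor $t$ in sparsity.
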